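# When the CG method reaches its superlinear phase: two-sided estimates for an arbitrary spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the index σ(δ) from which the worst-case error of the conjugate gradient method, in exact arithmetic, stays below the classical linear bound by a factor $e^{-\delta}$. For every symmetric positive definite matrix with condition number $\kappa>1$ and every $\delta\ge1$, we determine $\sigma(\delta)+\delta\sqrt\kappa$ up to absolute constant factors by an explicit bisection of the spectrum. For $n$ eigenvalues sampled from a fixed Lipschitz function that is $C^1$ with nonzero slope at both ends, we prove $\sigma(\delta)\sim(\delta/\Gamma)^{1/3}n^{2/3}$ with an explicit constant $\Gamma$. For such distributions this replaces the upper bound of order $n$ due to Axelsson and Karátson. We also prove the order $\sqrt n$ that they observed for the discrete Laplacian.

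## 1 Introduction

Consider the conjugate gradient (CG) method, in exact arithmetic, for a system $Ax=b$ with a symmetric positive definite (spd) matrix of order $n$. Let $S$ be the spectrum of $A$, or of the preconditioned matrix if a preconditioner is used. Let $m<M$ be its extreme points and $\kappa=M/m$. The largest relative error after $k$ steps is

$$E_k:=\max_{e_0\ne0}\frac{\|e_k\|_A}{\|e_0\|_A}=\min_{\deg P\le k,\ P(0)=1}\ \max_{\lambda\in S}|P(\lambda)|, \tag{1}$$

see [8]. Replacing $S$ by $[m,M]$ gives the linear bound

$$E_k\le 2q^k,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}. \tag{2}$$

Eventually the method converges faster than (2) predicts. Axelsson and Karátson [1] asked at which step this superlinear phase begins. Their main results [1, Theorems 6.1 and 6.2] concern eigenvalues sampled from a fixed function. Under an integral condition, they show that an annihilating polynomial improves on (2) after at most $c_0n$ steps, where $c_0<1$. They give no lower bound, and their experiments with the discrete Laplacian show the much smaller order $\sqrt n$.

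The superlinear phase itself has been studied extensively. Van der Sluis and van der Vorst [12] explained it by the convergence of Ritz values. Beckermann and Kuijlaars [3] described it by a constrained energy problem. Their results concern $k$ proportional to $n$ and ignore factors $e^{o(n)}$, so they do not locate a transition at $k=o(n)$. The closest work is that of Beckermann and Helart [2], who obtained a version for a single matrix, with an absolute factor of at most $e^{15383}$, for a class of distributions in which only the small eigenvalues are removed. It can be used to bound the transition index from above, but not from below. For equidistant points, Rakhmanov [10] gave essentially sharp bounds for the associated polynomial extremal problem.

In this paper we estimate the transition index from both sides. Let $\sigma(\delta)$ be the index from which $E_k\le 2e^{-\delta}q^k$. Our main result, Theorem 4.2, states that for every spectrum and every $\delta\ge1$

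$$\sigma(\delta)+\delta\sqrt\kappa\ \asymp\ \tau(\delta)+\delta\sqrt\kappa$$

with absolute constants, where $\tau(\delta)$ is defined by a bisection of the spectrum. No distribution, separation or regularity of the eigenvalues is assumed. The term $\delta\sqrt\kappa$ corresponds to the initial phase of the iteration and cannot be omitted.

We then evaluate the index. For equidistant eigenvalues, $\sigma(1)+\sqrt\kappa\asymp n^{2/3}\kappa^{-1/6}+\sqrt\kappa$ uniformly in $n$ and $\kappa$ (Section 5). For a fixed Lipschitz distribution that is $C^1$ with nonzero slope at the ends, the order is $n^{2/3}$ and we find the exact constant (Theorem 6.1). No integral condition is needed.

Two ingredients come from earlier work. The description of the extremal polynomial by a Green function is classical, and we follow Christiansen, Simon and Zinchenko [6]. The form of our criterion is modelled on the short partitions of Beurling and Malliavin [4] and on the density and energy conditions in Poltoratski's gap theorem [9], although we do not use their theorems. Standard facts of potential theory can be found in [11].

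## 2 Basic estimates and the problem

The letters $c,C$ denote positive constants that may change from line to line. They are absolute in Sections 2–4. We write $X\asymp Y$ for $cY\le X\le CY$.

Put $q=e^{-\eta}$, so that $\eta\ge2/\sqrt\kappa$. The minimum in (1) with $[m,M]$ in place of $S$ equals $1/\cosh k\eta$. We define the *gain* $G_k\in[0,\infty]$ by

$$E_k=\frac1{\cosh(k\eta+G_k)},\qquad\text{so that}\qquad \tfrac12e^{-G_k}\le\frac{E_k}{2q^k}\le e^{-G_k}. \tag{3}$$

In [1], the bound (2) is compared with a second upper bound for $E_k$. We compare it with $E_k$ itself. Since (2) always holds, this requires a margin $\delta>0$. Our problem is to determine

$$\sigma(\delta):=\min\{k_0\ge1:\ E_k\le 2e^{-\delta}q^k\ \text{ for all }k\ge k_0\}. \tag{4}$$

The conditions in [1] are strict inequalities between convergence factors, so they leave room for any fixed margin. In our notation their conclusion is $\sigma(\delta)\le c_0n$ for large $n$.

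We use the angular variable

$$\lambda(\theta)=m+(M-m)\sin^2(\theta/2),$$

and call a real $\theta$ a *node* if $\lambda(\theta)\in S$. The set of nodes is even and $2\pi$-periodic, and it contains $0$ and $\pi$. Note that $\lambda(i\eta)=0$. Folding the Poisson kernel $\eta/(\pi(\theta^2+\eta^2))$ onto $[0,\pi]$ gives the probability measure

$$d\omega(\theta)=\frac{\sqrt\kappa\ d\theta}{\pi\,(1+(\kappa-1)\sin^2(\theta/2))}. \tag{5}$$

**Definition 2.1.** Let $t>0$, let $I$ be a closed interval, and put $N=\lceil t|I|\rceil$. We call $I$ *$t$-full* if it contains $N$ nodes $y_1<\dots<y_N$ with

$$\prod_{i<j}|y_i-y_j|\ge(|I|/32)^{N(N-1)/2}. \tag{6}$$

Otherwise $I$ is *$t$-sparse*.

Counting nodes would not be enough, since replacing an eigenvalue by a very tight cluster changes $E_k$ arbitrarily little. Condition (6) discounts such clusters.

Start with $[0,\pi]$, and bisect an interval whenever both of its closed halves are $t$-full. Since $[0,\pi]$ contains finitely many nodes, this ends with a finite partition $\mathcal P_t$, whose members we call *cells*. Define

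$$W(t):=t\sum_{I\in\mathcal P_t}|I|\,\omega(I),\qquad \tau(\delta):=\inf\{t>0:\ W(t)\ge\delta\}. \tag{7}$$

An interval is *dyadic* if it has the form $\pi2^j[l,l+1]$ with $j,l\in\mathbf Z$. We use three simple properties.

* **(P1)** Every cell has a $t$-sparse half. Either all cells are $t$-full, or $\mathcal P_t=\{[0,\pi]\}$ and $W(t)=\pi t$. The latter holds whenever $\pi t/2>\#S$.
* **(P2)** $W(t)/t$ is nondecreasing. Indeed, averaging the logarithm of (6) over subsets shows that a $t$-full interval is $t'$-full for $t'<t$. Hence $\mathcal P_{t'}$ refines $\mathcal P_t$.
* **(P3)** $W(t)\ge t|I|\omega(I)$ for every $t$-sparse dyadic $I\subsetneq[0,\pi]$. Indeed, the bisection never produces $I$, so $I$ lies in a cell.

Since also $W(t)\le\pi t$, we have $0<\tau(\delta)<\infty$.

## 3 Local estimates via the extremal polynomial

Let $1\le k<\#S$. For larger $k$ we have $E_k=0$ and $G_k=\infty$.

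Let $p$ be the extremal polynomial in (1), divided by $E_k$. By the alternation theorem, $p$ takes the values $\pm1$ alternately at $k+1$ eigenvalues. Between two consecutive ones it takes each value in $(-1,1)$, and exactly once, since $\deg p\le k$. Therefore

$$S\subset p^{-1}([-1,1])\subset[m,M].$$

The nonnegative function $\log|p+\sqrt{p^2-1}|$ is $k$ times the Green function of $p^{-1}([-1,1])$. Its Riesz measure is $|p'|\,d\lambda/(\pi\sqrt{1-p^2})$ on that set, and has mass one between consecutive alternation points; compare [6, Section 3].

Let $F(z)$ be the value of this function at $\lambda(z)$, and put $f=F|_{\mathbf R}$. Then $F\ge0$ is continuous and subharmonic, and $\Delta F=2\pi\nu$, where $\nu$ is an even periodic measure on $\mathbf R$ without atoms. We call the components of $\{f=0\}$ *bands*. The description above gives:

* **(B)** Every node lies in a band, and every band has $\nu$-mass at least $1$. Every open interval without nodes has $\nu$-mass at most $1$.

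Let $P_y$ denote convolution with the Poisson kernel $y/(\pi(x^2+y^2))$. For $y>0$,

$$F(x+iy)=ky+P_yf(x), \tag{8}$$

$$F(x+iy)=f(x)+\frac12\int\log\Big(1+\frac{y^2}{(x-s)^2}\Big)d\nu(s). \tag{9}$$

Formula (8) holds because $F-ky$ is bounded and harmonic in the upper half-plane. For (9), write the Green function as a logarithmic potential, and use the identity $\lambda(z)-\lambda(s)=(M-m)\sin\frac{z-s}2\sin\frac{z+s}2$ and the product formula for the sine.

Since $\cosh F(i\eta)=p(0)=1/E_k$, formula (8) gives

$$G_k=P_\eta f(0)=\int_0^\pi f\,d\omega. \tag{10}$$

By (9), $F(x+iy)$ is nondecreasing in $y>0$. By (8), $F(x+iy)/y$ is nonincreasing. For an interval $I$ with centre $x_I$, put $h_I=F(x_I+i|I|)$, and let $aI$ be the concentric interval of length $a|I|$. Harnack's inequality and (9) give

$$\max_If\le Ch_I,\qquad \nu(3I)\le Ch_I. \tag{11}$$

### 3.1 Sparse intervals

**Proposition 3.1.** *There is an absolute constant $c_1>0$ such that, if $t\le c_1k$ and $I$ is $t$-sparse, then*

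$$\int_If\,dx\ge ck|I|^2-C|I|.$$

**Proof.** We construct a test function that vanishes at the nodes. Let $N=\lceil t|I|\rceil$ and $b=\max(N-1,1)$, and for the moment rescale $I$ to $[-1,1]$.

There is a monic polynomial $U$ of degree $b$, with zeros in $[-1,1]$, such that $|U|\le16^{-b}$ at all nodes in $I$. This is clear if there are fewer than $N$ such nodes. Otherwise $N\ge2$, and we choose $N$ nodes maximizing the product in (6). Since (6) fails, $\prod_{i\ne j}|y_j-y_i|<16^{-b}$ for some $j$. Take $U(x)=\prod_{i\ne j}(x-y_i)$. By maximality, $|U|\le|U(y_j)|$ at all nodes in $I$.

Put

$$\psi(x)=\tfrac1b\log|U(x)|+\log16-5\log(1+x^2),\qquad\chi=\max(\psi,0).$$

For $|x|\ge1$ we have $16(1+|x|)\le(1+x^2)^5$. Hence $\chi$ is continuous, vanishes outside $(-1,1)$ and at all nodes, and satisfies $\chi\le\log32$. Since $\int_{-1}^1\log|x-s|\,dx\ge-2$,

$$\int\chi\ge\int_{-1}^1\psi\ge-2+2\log16-\tfrac{10}3>\tfrac15 .$$

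The set $\{\chi>0\}$ is given by a polynomial inequality of degree $20b$, so it has at most $20b$ components. By (B), its $\nu$-mass is at most $20b$.

For $z=x+iy$ with $y>0$,

$$P_y\psi(x)=\tfrac1b\log|U(z)|+\log16-10\log|z+i|\ge\psi(x)-10y.$$

As $P_y\chi\ge\max(P_y\psi,0)$, we obtain

$$\chi-P_y\chi\le10y\,\mathbf 1_I. \tag{12}$$

Now undo the scaling: replace $\chi$ by $r\chi((x-x_I)/r)$, where $r=|I|/2$. This preserves (12). Using $f\ge0$, the symmetry of $P_y$, and then (8) and (9), we get

$$10\int_If\ \ge\ \int\chi\,\frac{f-P_yf}{y}\ =\ k\int\chi-\int(\chi*K_y)\,d\nu,\qquad K_y(x)=\frac1{2y}\log\Big(1+\frac{y^2}{x^2}\Big).$$

The kernels $K_y/\pi$ form an approximate identity, and $(\chi*K_y)(s)=O((1+s^2)^{-1})$ uniformly for $y\le1$. Letting $y\to0$ gives

$$10\int_If\ge\frac{kr^2}5-20\pi br\log32 .$$

Since $b\le t|I|+1$, the claim follows for small $c_1$. ∎

### 3.2 Full intervals

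**Proposition 3.2.** *If $I$ is $t$-full, then $\nu(3I)\ge c\min(h_I,\ t|I|)$.*

**Proof.** Let $\ell=|I|$, and let $y_1,\dots,y_N$ be as in (6). We may assume $\nu(3I)<N/8$. We first show that the set $Z=\{f=0\}\cap2I$ has logarithmic capacity at least $c\ell$.

If $\nu(3I)<1$, the band containing $y_1$ does not lie in $3I$. Then $Z$ contains an interval of length $\ell/2$, which suffices.

If $\nu(3I)\ge1$, then $N>8$. Suppose that $L$ of the intervals $J_i=[y_i,y_{i+1}]$ contain a point where $f>0$. These points are separated by $L-1$ distinct bands lying in $I$, so $L\le1+\nu(I)<N/4$. Thus at least $N/2$ of the $J_i$ lie in $Z$. Place a uniform unit mass on each of them.

We bound the energy of this measure for the kernel $\log(\ell/|x-s|)$, which is nonnegative on $I\times I$. The mutual energy of $J_i$ and $J_j$ is at most $\log(\ell/(y_j-y_{i+1}))$ if $j\ge i+2$. It is at most $\log(\ell/|J_i|)+2$ if $|i-j|\le1$. By (6), the total energy is at most

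$$5\sum_{i<j}\log\frac\ell{y_j-y_i}+6N\le CN^2 .$$

The total mass is at least $N/2$, so $\operatorname{cap}Z\ge c\ell$.

Let $H$ be the least harmonic majorant of $F$ in the disc with diameter $3I$. The Green function of this disc is at most $\log(3\ell/|x-s|)$. For $x\in Z$ we have $F(x)=0$, so the Riesz decomposition and Harnack's inequality give

$$\int_{3I}\log\frac{3\ell}{|x-s|}\,d\nu(s)\ge H(x)\ge cH(x_I+i\ell)\ge ch_I .$$

Integrate in $x$ against the equilibrium measure of $Z$. By Frostman's theorem, the left side becomes at most $\nu(3I)\log(3\ell/\operatorname{cap}Z)\le C\nu(3I)$. ∎

## 4 Estimates for an arbitrary spectrum

### 4.1 Summation over full intervals

The function $f$ need not be small on a full interval, because a large gap nearby can raise it. The following stopping-time argument shows that such intervals carry only a small fraction of the integral (10).

**Proposition 4.1.** *Let $a>0$, $w(s)=a/(\pi(s^2+a^2))$ and $g=\int_{\mathbf R}fw$, and assume $g\le ka$. Let $t\ge53k$, and let $\mathcal I$ be a locally finite family of non-overlapping $t$-full dyadic intervals. Then*

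$$\sum_{I\in\mathcal I}\int_Ifw\ \le\ Ct\sum_{I\in\mathcal I}|I|\int_Iw\ +\ C\,\frac kt\,g. \tag{13}$$

**Proof.** *Step 1: stopping intervals.* Call a dyadic interval $Q$ *high* if $h_Q\ge53k|Q|$. Put $D_Q(s)=|s-x_Q|+|Q|$. The Poisson kernel of the point $x_Q+i|Q|$ is at most $2|Q|/(\pi D_Q(s)^2)$.

Where $D_Q(s)\ge(|x_Q|+a)/4$, we have $|s|+a\le5D_Q(s)$, so the kernel is at most $50|Q|w(s)/a$. These points contribute at most $50|Q|g/a\le50k|Q|$ to the integral in (8). The points where $f\le k|Q|$ contribute at most $k|Q|$. Hence every high $Q$ satisfies

$$k|Q|\le\int_{X_Q}\frac{|Q|\,f(s)}{D_Q(s)^2}\,ds,\qquad X_Q=\Big\{s:\ D_Q(s)<\frac{|x_Q|+a}4,\ \ f(s)>k|Q|\Big\}. \tag{14}$$

In particular $X_Q\neq\emptyset$, so $|Q|<(|x_Q|+a)/4$. It follows that $w\asymp w(x_Q)$ on $Q\cup X_Q$, and that every high interval lies in a maximal one.

Let $\mathcal Q$ be the family of maximal high intervals. The parent of $Q\in\mathcal Q$ is not high, so $h_Q\le Ck|Q|$ by Harnack's inequality. The two monotonicity properties of $F$ and Harnack's inequality then give, for every real $s$,

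$$f(s)\le F(s+iD_Q(s))\le CF(x_Q+iD_Q(s))\le CkD_Q(s). \tag{15}$$

*Step 2: a packing estimate.* We claim that

$$\sum_{Q\in\mathcal Q}k|Q|^2w(x_Q)\le Cg. \tag{16}$$

By (14), the left side is at most

$$C\int f(s)w(s)\sum_{Q\in\mathcal Q:\ s\in X_Q}\frac{|Q|^2}{D_Q(s)^2}\,ds .$$

Fix $s$ and put $y=f(s)/k$. Each $Q$ in the inner sum has $|Q|<y$, and $D_Q(s)\ge cy$ by (15). Thus $|s-x|+y\le CD_Q(s)$ for $x\in Q$. The intervals $Q$ do not overlap, so the inner sum is at most

$$Cy\int_{\mathbf R}\frac{dx}{(|s-x|+y)^2}\le C .$$

This proves (16).

*Step 3: summation.* By (11), the intervals $I\in\mathcal I$ with $h_I\le t|I|$ contribute at most the first term on the right of (13).

Every other $I\in\mathcal I$ is high, so it lies in some $Q\in\mathcal Q$. It also satisfies $\nu(3I)\ge ct|I|$ by Proposition 3.2. For fixed $Q$, apply the Vitali covering lemma to these intervals $3I\subset3Q$. Together with (11), it shows that the intervals $I$ have total length at most

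$$C\nu(3Q)/t\le Ck|Q|/t .$$

On $Q$ we have $f\le Ck|Q|$ and $w\le Cw(x_Q)$. So these intervals contribute at most $C(k/t)\,k|Q|^2w(x_Q)$. Summing over $Q$ and using (16) completes the proof. ∎

### 4.2 The gain and the transition index

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that, for every spd matrix with $\kappa>1$ and every $k\ge1$,*

$$G_k\ \ge\ c\min\Big(W(ck),\ \frac k{\sqrt\kappa}\Big)-C, \tag{17}$$

$$\min\Big(G_k,\ \frac k{\sqrt\kappa}\Big)\ \le\ C\,W(Ck). \tag{18}$$

**Proof.** For (17) we may assume $k<\#S$. Take $t=c_1k$. By (P1) and Proposition 3.1, every cell $I$ satisfies $\int_If\ge ck|I|^2-C|I|$. Let $[0,\ell]$ be the first cell.

If $\ell\le\kappa^{-1/2}$, the density (5) varies by a factor of at most $4$ on each cell. Hence $\int_If\,d\omega\ge ck|I|\omega(I)-C\omega(I)$. Summing and using (10) gives $G_k\ge cW(t)-C$.

If $\ell>\kappa^{-1/2}$, the density is at least $c/(\sqrt\kappa\,\ell^2)$ on $[0,\ell]$. This cell alone gives $G_k\ge ck/\sqrt\kappa-C$.

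For (18), take $t=Kk$, where the absolute constant $K\ge53$ is so large that the last term of (13) is at most $g/2$. If $\mathcal P_t=\{[0,\pi]\}$, then $W(t)\ge k$ and we are done. Otherwise $k<\#S$ and all cells are $t$-full. Extend $\mathcal P_t$ evenly and periodically to a partition $\mathcal I$ of $\mathbf R$. Write $w_a$ and $g(a)$ for the quantities in Proposition 4.1, and put

$$W_a=t\sum_{I\in\mathcal I}|I|\int_Iw_a .$$

Then $g(\eta)=G_k$ and $W_\eta=W(t)$. By Proposition 4.1, $g(a)\le CW_a$ whenever $g(a)\le ka$.

If $G_k\le k\eta$, take $a=\eta$. If $G_k>k\eta$, there is $a>\eta$ with $g(a)=ka$, because $g$ is continuous and bounded. Since $w_a/a\le w_\eta/\eta$, we get

$$k\le CW_a/a\le CW(t)/\eta .$$

Thus $k/\sqrt\kappa\le k\eta\le CW(t)$. ∎

**Theorem 4.2.** *There are absolute constants $c,C>0$ such that, for every spd matrix with $\kappa>1$ and every $\delta\ge1$,*

$$c\,\big(\tau(\delta)+\delta\sqrt\kappa\big)\ \le\ \sigma(\delta)+\delta\sqrt\kappa\ \le\ C\,\big(\tau(\delta)+\delta\sqrt\kappa\big).$$

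**Proof.** Let $k\ge D(\tau(\delta)+\delta\sqrt\kappa)$, with $D$ a large absolute constant. Since $W(2\tau(\delta))\ge\delta$, property (P2) gives $W(ck)\ge cD\delta/2$. Also $k/\sqrt\kappa\ge D\delta$. For large $D$, (17) yields $G_k\ge\delta$, and then (3) gives $E_k\le2e^{-\delta}q^k$. This proves the upper bound.

Conversely, let $k=\max(\sigma(\delta),\lceil\delta\sqrt\kappa\rceil)$. By (3) and (4), $G_k\ge\delta-\log2\ge\delta/4$. Then (18) gives $W(Ck)\ge\delta/(4C)$, where we may take $C\ge1$. By (P2), $W(4C^2k)\ge\delta$. Hence $\tau(\delta)\le4C^2k$. ∎

**Remark 4.1.** The term $\delta\sqrt\kappa$ cannot be dropped. Let $S$ consist of $m$ and a sufficiently fine grid in $[M/2,M]$, with $\kappa$ large. The only node in $[0,\pi/4]$ is $0$, so $\tau(1)\le C$ by (P3).

On the other hand, suppose that $E_k\le2/e$ for some $k\le\log\kappa$. The extremal polynomial in (1) then has derivative of modulus at least $c/m$ somewhere in $[0,m]$. It is bounded by $2$ on $[M/2,M]$, so the Bernstein–Walsh and Cauchy inequalities bound this derivative by $C^k/M$. Therefore $\sigma(1)\ge c\log\kappa$.

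**Remark 4.2.** As in [1], the transition is measured against (2). For a spectrum with a wide interior gap, it may at first only mark a better linear rate. For the distributions of Section 6 the gain grows cubically, so the convergence does accelerate.

## 5 Estimates for distributions of power type

We now evaluate $\tau(\delta)$ when the nodes thin out like a power at the ends of the spectrum. The condition number may depend on $n$ in any way. Let $\beta>1$ and $B>0$. Constants in this section depend only on $\beta$ and $B$.

**Assumption 5.1.**

(i) For $0\le\theta\le\pi$, the interval $[0,\theta]$ contains at most $1+Bn\theta^\beta$ nodes.

(ii) Every interval $J\subset[0,\pi]$ without nodes satisfies $n\int_J(\sin\theta)^{\beta-1}d\theta\le B$.

This corresponds to an eigenvalue density of order $(\lambda-m)^{\beta/2-1}$ near $m$. Put

$$d(\theta)=\min(\theta,\pi-\theta),\qquad d_I=\max_Id,\qquad \ell_t=(t/n)^{1/(\beta-1)} .$$

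**Proposition 5.1.** *Under (ii), every cell $I\in\mathcal P_t$ satisfies*

$$d_I^{\,\beta-1}\min(|I|,1/t)\le C/n. \tag{19}$$

*Consequently,*

$$W(t)\le1+C\sqrt\kappa\,t\,\ell_t^2. \tag{20}$$

**Proof.** Let $I'$ be a $t$-sparse half of $I$, and put $\ell=|I'|$ and $N=\lceil t\ell\rceil$. Divide the middle half of $I'$ into $2N$ equal pieces.

Suppose that each piece contains a node. Choosing one from every second piece gives $|y_i-y_j|\ge|i-j|\ell/(4N)$. Since

$$\prod_{j\ne i}|i-j|=(i-1)!\,(N-i)!\ge\frac{(N-1)!}{2^{N-1}}\ge\Big(\frac N{2e}\Big)^{N-1}$$

and $8e<32$, the interval $I'$ would be $t$-full.

Hence some piece contains no node. Its length is at least $\min(\ell,1/t)/8$. On it we have $d\ge|I|/8$, and therefore $d\ge d_I/9$. Now (ii) gives (19).

The cells with $|I|\le1/t$ contribute at most $1$ to $W(t)$. By (19), the other cells lie in $\{d\le C\ell_t\}$ and have length at most $C\ell_t$. The density (5) is at most $\sqrt\kappa/\pi$, so (20) follows. ∎

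**Theorem 5.1.** *Under Assumption 5.1, for every $\delta\ge1$,*

$$\sigma(\delta)+\delta\sqrt\kappa\ \asymp\ \Big(\frac\delta{\sqrt\kappa}\Big)^{\frac{\beta-1}{\beta+1}}n^{\frac2{\beta+1}}+\delta\sqrt\kappa .$$

*The upper bound requires only (i), and the lower bound only (ii).*

**Proof.** The first term on the right is the solution $t_*$ of $\sqrt\kappa\,t\,\ell_t^2=\delta$. By Theorem 4.2, it suffices to show that $ct_*\le\tau(\delta)\le C(t_*+\delta\sqrt\kappa)$.

If $W(t)\ge\delta$, then $W(2t)\ge\delta+1$ by (P2), and (20) gives $t\ge ct_*$.

Now let $t=D(t_*+\delta\sqrt\kappa)$ with $D\ge1$. Take the largest $\ell=\pi2^{-j}$, $j\ge1$, such that $Bn\ell^\beta\le t\ell/2$. Then $\ell\ge c\min(\ell_t,1)$. Since $\omega([0,\ell])\ge c\min(1,\ell\sqrt\kappa)$,

$$t\ell\,\omega([0,\ell])\ge c\min\big(t/\sqrt\kappa,\ \sqrt\kappa\,t\,\ell_t^2\big)\ge cD\delta .$$

For large $D$ this exceeds $2\delta$, and in particular $t\ell>2$. By (i), the interval $[0,\ell]$ then contains at most $1+t\ell/2<t\ell$ nodes, so it is $t$-sparse. Property (P3) gives $W(t)\ge\delta$. ∎

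**Example** (equidistant eigenvalues). Assumption 5.1 holds with $\beta=2$ and $B=4$. Hence, with absolute constants,

$$\sigma(1)+\sqrt\kappa\asymp n^{2/3}\kappa^{-1/6}+\sqrt\kappa .$$

The right side has order $n^{2/3}$ for fixed $\kappa$, and order $\sqrt n$ for $\kappa\asymp n$.

## 6 Exact asymptotics for uniformly distributed eigenvalues

We turn to the setting of [1, Section 6], with the eigenvalues ordered as in [1, Remark 6.1].

**Assumption 6.1.** The eigenvalues are $\lambda_j=\varphi(j/n)$, $j=1,\dots,n$. The function $\varphi:[0,1]\to(0,\infty)$ is fixed, nondecreasing and Lipschitz. It is $C^1$ near $0$ and $1$, with $\varphi'(0)>0$ and $\varphi'(1)>0$.

Constants may now depend on $\varphi$. The quantities $m,M,q$ refer to the matrix of order $n$, and we write $\sigma_n(\delta)$ for its index (4). Put

$$\kappa_0=\frac{\varphi(1)}{\varphi(0)},\qquad\Gamma=\frac{\kappa_0^{1/2}\varphi'(0)^2+\kappa_0^{-1/2}\varphi'(1)^2}{12\,(\varphi(1)-\varphi(0))^2}.$$

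**Theorem 6.1.** *Let Assumption 6.1 hold and let $n\to\infty$. If $k=o(n)$ and $k/n^{2/3}$ is bounded away from zero, then*

$$G_k=(\Gamma+o(1))\,\frac{k^3}{n^2}. \tag{21}$$

*For every fixed $\delta>0$,*

$$\sigma_n(\delta)\sim(\delta/\Gamma)^{1/3}\,n^{2/3}. \tag{22}$$

A formal expansion of the bound in [3] at $k/n=0$ suggests the cubic term. The theorem shows that this term is exact in a range of $k$ that [3] does not cover, with no additional constant factor in $E_k$ at $k\asymp n^{2/3}$.

**Proof.** *Step 1: the interior is negligible.* Since $\varphi$ is Lipschitz, Assumption 5.1(ii) holds with $\beta=2$. By (18) and (20), $\min(G_k,k/\sqrt\kappa)\le Ck^3/n^2=o(k)$. Hence for large $n$

$$G_k\le Ck^3/n^2\le k\eta . \tag{23}$$

Fix $K\ge53$ and put $t=Kk$. Since $W(t)=o(t)$, all cells are $t$-full for large $n$. By (19), a cell with $d_I>Ct/n$ satisfies $t|I|\le\min(1,Ct/(n\,d(\theta)))$ for $\theta\in I$. By dominated convergence, these cells contribute $o(1)$ to $W(t)$. Apply Proposition 4.1 with $a=\eta$ to their even periodic extension. This gives

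$$\int_{\{d>CKk/n\}}f\,d\omega\le o(1)+\frac CK\,\frac{k^3}{n^2}, \tag{24}$$

with $C$ independent of $K$.

*Step 2: rescaling at the left end.* Put

$$r=\frac{\varphi'(0)}{\varphi(1)-\varphi(0)}\cdot\frac kn,\qquad F_n(z)=\frac{F(rz)}{kr}.$$

Then $r\to0$ and $kr\to\infty$. Let $f_n=F_n|_{\mathbf R}$, and let $\nu_n(J)=\nu(rJ)/(kr)$ be the Riesz measure of $F_n$.

Near $m$, consecutive eigenvalues differ by $(\varphi'(0)+o(1))/n$. So the rescaled nodes $\theta/r$ have spacing $(2+o(1))/(kr|x|)$ near $x$, uniformly on compact sets not containing $0$. Their counting measures, divided by $kr$, converge vaguely on $\mathbf R$ to

$$d\mu=\tfrac12|x|\,dx .$$

By (10) and (23), the integral of $f_n$ over a period, of length $2\pi/r$, is bounded. Thus (8) gives

$$0\le F_n(x+iy)-|y|\le C/|y|+Cr .$$

Since $F_n$ is nondecreasing in $|y|$, these subharmonic functions are locally uniformly bounded. Along a subsequence they converge in $L^1_{\rm loc}(\mathbf C)$ to a subharmonic function $F_\infty$, and $\nu_n$ converges vaguely to its Riesz measure $\nu_\infty$. The function $F_\infty-|y|$ is bounded and nonnegative, and it tends to $0$ as $|y|\to\infty$.

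By (B), the $\nu$-mass of an interval exceeds its number of nodes by at most $1$. Hence $\nu_\infty\le\mu$, and so $F_\infty$ is continuous.

Moreover, $f_n\to f_\infty:=F_\infty|_{\mathbf R}$ in $L^1_{\rm loc}(\mathbf R)$. To see this, write $F_n$ locally as a logarithmic potential plus a harmonic function. The harmonic parts converge locally uniformly, and $s\mapsto\log|\cdot-s|$ is continuous into $L^1_{\rm loc}(\mathbf R)$.

*Step 3: $\nu_\infty=\mu$ on $\{f_\infty>0\}$.* Let $J\not\ni0$ be a compact interval on which $f_\infty>0$. By the $L^1$ convergence, the length of $J\cap\{f_n=0\}$ tends to $0$. The intervals between consecutive rescaled nodes in $J$ have length at least $c_J/(kr)$, so only $o(kr)$ of them lie in $\{f_n=0\}$.

In each of the other intervals, choose a point where $f_n>0$. Consecutive chosen points are separated by a whole band. By (B), it follows that $\nu_\infty(J)\ge\mu(J)$.

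*Step 4: the limit function.* Following the form of the Buyarov–Rakhmanov formula [5], put

$$F_*(z)=\int_0^1\big|\operatorname{Im}\sqrt{z^2-s^2}\big|\,ds .$$

This function is continuous and subharmonic. The difference $F_*-|y|$ is bounded and tends to $0$ as $|y|\to\infty$. On the real line, $F_*$ is positive exactly on $(-1,1)$. Its Riesz measure $\nu_*$ has density

$$\frac1\pi\int_0^{\min(1,|x|)}\frac{|x|\,ds}{\sqrt{x^2-s^2}}\le\frac{|x|}2,$$

with equality for $|x|\le1$.

At real points where $F_\infty>F_*$ we have $f_\infty>0$, so $\nu_\infty=\mu\ge\nu_*$ there. Hence $\max(F_\infty-F_*,0)$ is bounded and subharmonic in $\mathbf C$. It is therefore constant, and its behaviour as $|y|\to\infty$ shows that it is zero.

At real points where $F_*>F_\infty$ we have $|x|<1$, so $\nu_*=\mu\ge\nu_\infty$ there, and the same argument applies. Thus $F_\infty=F_*$, and the whole sequence converges.

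*Step 5: conclusion.* We have $\int_0^\infty F_*(x)\,dx=\int_0^1\frac\pi4s^2\,ds=\frac\pi{12}$. So for every fixed $L\ge1$,

$$\int_0^{Lr}f\,d\omega\sim\frac{\sqrt{\kappa_0}}\pi\cdot kr^2\cdot\frac\pi{12}=\frac{\kappa_0^{1/2}\varphi'(0)^2}{12(\varphi(1)-\varphi(0))^2}\,\frac{k^3}{n^2}.$$

The same argument applies at $\theta=\pi$, where the density (5) tends to $1/(\pi\sqrt{\kappa_0})$. It gives the second term of $\Gamma$. Combining the two ends with (24) and letting $K\to\infty$ proves (21).

Let $k_*=(\delta n^2/\Gamma)^{1/3}$ and $v_k=E_k/(2q^k)$, and fix $D$ with $\delta D^3>\delta+1$. Since $k_*\eta\to\infty$, (3) and (21) give

$$v_k=\exp\big(-\delta(k/k_*)^3\big)+o(1)\qquad\text{uniformly for }k_*/2\le k\le Dk_* .$$

Multiplying the extremal polynomial by a Chebyshev polynomial shows that $v_{k+j}\le2v_k$ for all $j\ge0$. With $k=\lfloor Dk_*\rfloor$, this keeps all later values below $e^{-\delta}$ for large $n$. This proves (22). ∎

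**Example** (linear and power order distributions). Let $0<R<\varrho$, $\alpha\ge1$ and

$$\varphi(x)=\varrho+R\operatorname{sgn}(2x-1)\,|2x-1|^\alpha .$$

This is the symmetric form of the power order distribution in [1], and $\alpha=1$ is the linear distribution. Theorem 6.1 gives

$$\sigma_n(\delta)\sim\Big(\frac{6\delta\sqrt{\varrho^2-R^2}}{\alpha^2\varrho}\Big)^{1/3}n^{2/3}.$$

The annihilating bound [1, (35)] cannot detect this transition. For $k\to\infty$ with $k=o(n)$, its $k$th root tends to $R/\sqrt{\varrho^2-R^2}$, whereas $q$ tends to the smaller number $R/(\varrho+\sqrt{\varrho^2-R^2})$.

## 7 Illustration: the discrete Laplacian

We first recall a classical argument of Ehlich and Zeller [7]. Suppose that consecutive nodes are at most $\Delta$ apart, and that $k\Delta\le1$. Let $T$ be a real trigonometric polynomial of degree at most $k$. Bernstein's inequality gives $|T''|\le k^2\max|T|$. Hence $|T|\ge\frac78\max|T|$ at the node nearest to a maximum point of $|T|$. It follows that $E_k\ge\frac78q^k>2e^{-1}q^k$, so

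$$\sigma(1)>1/\Delta . \tag{25}$$

For equidistant nodes, that is, for eigenvalues at the Chebyshev extreme points, this gives $\sigma(1)\asymp n$. Thus a condition on the end slopes is necessary for the order $n^{2/3}$.

Now consider the five-point Dirichlet Laplacian on the unit square, with small mesh size $h$. Here $n\asymp\kappa\asymp h^{-2}$, and the nodes in $[0,\pi]$ are given by

$$\cos\theta_{jl}=\frac{\cos j\pi h+\cos l\pi h}{2\cos\pi h},\qquad1\le j,l\le h^{-1}-1 .$$

Since $\cos\theta_{jj}=\cos j\pi h+O(h^2)$, we have $\theta_{jj}=j\pi h+O(h)$. Thus $\Delta\le Ch$, and (25) gives $\sigma(1)\ge c/h$.

The smallest positive node has order $h$. So there is a dyadic interval $[0,\ell]$ with $\ell\asymp h$ whose only node is $0$. It is $t$-sparse for $t>1/\ell$, and $\omega([0,\ell])\ge c$. By (P3), $\tau(1)\le C/h$. Theorem 4.2 now gives

$$\sigma(1)\asymp1/h\asymp\sqrt n .$$

This proves, for the worst-case error, the order observed numerically in [1, Section 7].

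## 8 Conclusions

For every spectrum and every $\delta\ge1$, the bisection (7) determines the step at which CG leaves the linear bound, up to absolute factors and an additive term of order $\delta\sqrt\kappa$. For a fixed Lipschitz distribution that is $C^1$ with nonzero slope at the ends, this step has order $n^{2/3}$. Its leading constant depends only on the margin and on the end values and end slopes of the distribution. All results assume exact arithmetic. The upper bounds hold for every initial vector, while the lower bounds concern the worst one.
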